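\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\sB}{\hat\sigma^2_{B}}
\newcommand{\sF}{\hat\sigma^2_{F\textrm{-}EBV}}

\title{On Short Proofs for the F-modeling Estimator of Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the estimation of many variances under an unspecified prior. Kwon and Zhao expressed a Bayes rule for this problem through the marginal distribution function of the sample variances, and proved that its empirical version is uniformly consistent. We give short proofs of both statements. The formula is the quotient of two integrals of one exponential identity. The uniform convergence follows from the strong law of large numbers, because the estimator is a monotone function minus a linear one. The proofs also remove the moment conditions at the origin, so that both results hold for every prior when there are at least four degrees of freedom.
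\end{abstract}

{\bf Keywords: empirical Bayes, mean residual life, monotonicity, uniform convergence.}

\section{Introduction}\label{sec:intro}

Since \cite{Robbins56}, a recurring aim in empirical Bayes analysis has been to write a Bayes rule in terms of the marginal law of the data, which can be estimated directly. For continuous data such a rule usually involves the marginal density and its derivatives, as in Tweedie's formula (\citealp{Efron11}). \cite{KZ} found that for normal variances, under a suitable scale-invariant loss, the marginal distribution function is enough. Their main result is this representation (their Theorem 2.3), together with the uniform consistency of the resulting estimator (their Theorem 3.2).

Their proof, the only one known to us, has two parts. The first derives differential equations of first and second order for two unnormalized posterior moments. It integrates them from the origin and identifies three constants through limits and negative moments. The second applies the Blum--DeHardt bracketing theorem to the numerator and the denominator of the estimator, and then bounds the error of the quotient.

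The tools we use instead are classical. The identity (\ref{eq:shift}) below is the exponential family property behind Tweedie's formula. \citet[Theorem 2.1]{ZS} use this property to obtain the posterior moment generating function of the precision, in a model that also has unknown means. Writing the posterior mean of a scale parameter as a tail integral divided by the marginal density is an old device; we recall it from \cite{Robbins82,Robbins83} and \cite{SW}, and have not rechecked these attributions against the originals. \citet[Proposition 11]{IS} give a Tweedie-type formula for conditional p-values in the present model. The passage from pointwise to uniform convergence of monotone functions is the argument of \cite{Polya}, which also underlies bracketing. Finally, the estimator is a weighted empirical mean residual life. In the unweighted case, uniform consistency on bounded intervals is due to \cite{Yang}; see also \cite{HW}. That age plus mean residual life is nondecreasing is a standard fact in that field.

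In this work, we shorten each part of the proof by one observation. First, integrating the likelihood upward from the observed value gives both posterior moments at once, with no derivative and no constant to identify. Second, the quotient in the estimator is itself monotone, so there is no need for uniform laws for its numerator and denominator, or for a bound that combines them. Apart from elementary calculus, we use only Tonelli's theorem and the strong law of large numbers. Sections \ref{sec:est} and \ref{sec:theory} state the results, Section \ref{sec:ex} illustrates their hypotheses, and Appendix \ref{sec:proofs} contains the complete proofs.

\section{Bayes and Empirical Bayes Estimators for Variances}\label{sec:est}

Fix $k>0$ and any probability distribution $G$ on $(0,\infty)$. Let the pairs $(\sigma_i^2,s_i^2)$, $i\ge1$, be independent, with
\begin{equation}\label{eq:model}
\sigma_i^2\sim G,\qquad s_i^2\mid\sigma_i^2\sim\sigma_i^2\chi_k^2/k .
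\end{equation}
The conditional density of a sample variance is
\[
p(t\mid\sigma^2)=\frac{1}{\Gamma(k/2)}\Big(\frac{k}{2\sigma^2}\Big)^{k/2}t^{k/2-1}e^{-kt/(2\sigma^2)},\qquad t>0 .
\]
For fixed $t$ it is positive and bounded in $\sigma^2$. Hence the marginal density $f(t)=\int p(t\mid\sigma^2)\,dG(\sigma^2)$ is positive and finite. Write $F$ for the marginal distribution function, and $E(\cdot\mid u)$ for expectation under the posterior $p(u\mid\sigma^2)\,dG(\sigma^2)/f(u)$. Estimates $d_1,\ldots,d_N\in(0,\infty)$ incur the loss
\begin{equation}\label{eq:loss}
L_1=\sum_{i=1}^N\big(\sigma_i^2/d_i-1\big)^2 .
\end{equation}

Put $w(t)=t^{1-k/2}$ and, for $u\ge0$,
\[
A(u)=\int_u^\infty t\,w(t)\,dF(t),\qquad B(u)=\int_u^\infty w(t)\,dF(t).
\]
Kwon and Zhao assume that
\begin{equation}\label{eq:KZ}
A(0)<\infty\quad\text{and}\quad B(0)<\infty .
\end{equation}
We need only the weaker condition
\begin{equation}\label{eq:tail}
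A(1)=\int_1^\infty t^{2-k/2}\,dF(t)<\infty ,
\end{equation}
which is automatic when $k\ge4$. Since $t\,w(t)$ is bounded on compact subsets of $(0,\infty)$, condition (\ref{eq:tail}) gives $0<uB(u)\le A(u)<\infty$ for every $u>0$. We may therefore define $R(u)=A(u)/B(u)$, the $w$-weighted mean of $F$ on $[u,\infty)$.

\begin{theorem}\label{thm:bayes}
Under Model (\ref{eq:model}) and condition (\ref{eq:tail}), the Bayes estimator of $\sigma_i^2$ for the loss (\ref{eq:loss}) is $\sB(s_i^2)$, where
\begin{equation}\label{eq:bayes}
\sB(u)=\frac k2\{R(u)-u\}
=\frac k2\left\{\frac{\int_u^\infty t^{-(k/2-2)}\,dF(t)}{\int_u^\infty t^{-(k/2-1)}\,dF(t)}-u\right\}.
\end{equation}
\end{theorem}

The reason is that the weight $w$ cancels the power of $t$ in the likelihood. What remains is an exponential function of $t$, and it has no memory:
\begin{equation}\label{eq:shift}
w(u+x)\,p(u+x\mid\sigma^2)=w(u)\,p(u\mid\sigma^2)\,e^{-kx/(2\sigma^2)},\qquad u>0,\ x\ge0 .
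\end{equation}
Formula (\ref{eq:bayes}) comes from integrating (\ref{eq:shift}) against $dx$ and against $x\,dx$.

For the empirical version, let $M_N=\max_{j\le N}s_j^2$ and
\[
A_N(u)=\frac1N\sum_{j\le N:\,s_j^2\ge u}s_j^2\,w(s_j^2),\qquad
B_N(u)=\frac1N\sum_{j\le N:\,s_j^2\ge u}w(s_j^2).
\]
Set $R_N=A_N/B_N$ on $[0,M_N]$. The estimator of Kwon and Zhao is $\sF(s_i^2)$, where
\begin{equation}\label{eq:febv}
\sF(u)=\begin{cases}\frac k2\{R_N(u)-u\},&0<u<M_N,\\[2pt] u,&u\ge M_N.\end{cases}
\end{equation}
They use the same function after selection, and for a new observation $s_0^2$ in finite Bayes inference.

\section{Theoretical Properties}\label{sec:theory}

The quantity $R_N(u)$ is a weighted average of the observations that are at least $u$. Raising $u$ discards the smallest of them, so $R_N$ is nondecreasing. This turns pointwise convergence into uniform convergence.

\begin{theorem}\label{thm:unif}
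Under Model (\ref{eq:model}) and condition (\ref{eq:tail}), for every $0<D<\infty$,
\[
\sup_{0<u\le D}\big|\sF(u)-\sB(u)\big|\overset{a.s.}{\longrightarrow}0\qquad(N\to\infty).
\]
\end{theorem}

Kwon and Zhao work on the sets $\mathcal D^\delta=\{u>0:B(u)>\delta\}$, $\delta>0$. These sets are bounded, because $B(u)\le A(1)/u$ for $u\ge1$. We thus obtain the following corollary.

\begin{corollary}\label{cor:KZ}
Under Model (\ref{eq:model}) and condition (\ref{eq:tail}), and in particular under (\ref{eq:KZ}), for every $\delta>0$,
\[
\sup_{u\in\mathcal D^\delta}\big|\sF(u)-\sB(u)\big|\overset{a.s.}{\longrightarrow}0 .
\]
\end{corollary}

The supremum covers every $s_i^2$ in $\mathcal D^\delta$, any subset of these selected using the data, and any new value $s_0^2\in\mathcal D^\delta$. It therefore gives Theorem 3.2 and Corollaries 3.1 and 3.2 of \cite{KZ}. Their further assumption, that $F$ is continuous with support $(0,\infty)$, always holds in Model (\ref{eq:model}).

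\section{Examples}\label{sec:ex}

{\it Inverse gamma prior.} If $G$ is inverse gamma with shape $a$ and scale $b$, then $w(t)f(t)$ is proportional to $(b+kt/2)^{-(a+k/2)}$. Condition (\ref{eq:tail}) says that $a+k/2>2$, and (\ref{eq:bayes}) returns the conjugate rule $(b+ku/2)/(a+k/2-2)$.

\medskip\noindent
{\it Exponential or uniform prior.} By Tonelli's theorem, $B(0)$ is a positive constant times $\int(\sigma^2)^{1-k/2}\,dG(\sigma^2)$. It is infinite if $k\ge4$ and $G$ is exponential, or uniform on $(0,1)$. Then (\ref{eq:KZ}) fails, and $\sup_{0<u\le D}|B_N(u)-B(u)|=\infty$ for every $N$. Theorems \ref{thm:bayes} and \ref{thm:unif} still apply. Thus the estimator can converge uniformly even when its denominator does not.

\medskip\noindent
{\it Degenerate prior.} If $G$ is the point mass at $1$, then $\sB\equiv1$, whereas $\sF(M_N)=M_N\to\infty$ almost surely. So one cannot take $D=\infty$ in Theorem \ref{thm:unif}.

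\section{Conclusion}

The Bayes rule is $k/2$ times the mean residual life of the measure $w\,dF$. Its formula reflects the lack of memory of the exponential law, and the consistency of its empirical version reflects the monotonicity of a tail mean. The remaining assumption (\ref{eq:tail}) cannot be weakened: without it, every estimate has infinite posterior expected loss (Remark 1 in the appendix). As in the original paper, the degrees of freedom are taken to be equal, and no rate of convergence is claimed.

\appendix
\section{Technical proofs}\label{sec:proofs}

\noindent\textbf{Proof of Theorem \ref{thm:bayes}.}
For $j=0,1$, integrate (\ref{eq:shift}) against $x^j\,dx\,dG(\sigma^2)$. Since $\int_0^\infty x^je^{-x/c}\,dx=c^{j+1}$ for these $j$, Tonelli's theorem gives
\begin{equation}\label{eq:mom}
\int_u^\infty(t-u)^j\,w(t)\,dF(t)=w(u)f(u)\,E\big\{(2\sigma^2/k)^{j+1}\mid u\big\}.
\end{equation}
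The left sides are $B(u)$ and $A(u)-uB(u)$, so both posterior moments are finite. By independence, when $s_i^2=u$ the $i$th term of the loss has posterior mean $d_i^{-2}E(\sigma^4\mid u)-2d_i^{-1}E(\sigma^2\mid u)+1$. This quadratic in $1/d_i$ is uniquely minimized at
\[
d_i=\frac{E(\sigma^4\mid u)}{E(\sigma^2\mid u)}=\frac k2\cdot\frac{A(u)-uB(u)}{B(u)},
\]
where the second equality is the quotient of the two cases of (\ref{eq:mom}). \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:unif} under the original conditions (\ref{eq:KZ}).}
Since $F(D)<1$, almost surely $M_N>D$ for all large $N$. For such $N$ we have $\sF-\sB=\frac k2(R_N-R)$ on $(0,D]$.

By (\ref{eq:KZ}), $R=A/B$ is defined on all of $[0,D]$, and it is continuous because $F$ has a density. The strong law, applied to $A_N(u)$ and $B_N(u)$, gives $R_N(u)\to R(u)$ almost surely for each fixed $u\in[0,D]$.

Both $R$ and $R_N$ are nondecreasing on $[0,D]$. Indeed, for $u<v$,
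\begin{equation}\label{eq:mono}
A(u)-A(v)\le v\{B(u)-B(v)\}\le R(v)\{B(u)-B(v)\}.
\end{equation}
Adding $A(v)=R(v)B(v)$ gives $R(u)\le R(v)$, and the same holds for $A_N,B_N,R_N$.

Now fix $m$ and put $u_j=jD/m$, $0\le j\le m$. For $u\in[u_{j-1},u_j]$,
\begin{equation}\label{eq:sandwich}
R_N(u_{j-1})-R(u_j)\le R_N(u)-R(u)\le R_N(u_j)-R(u_{j-1}).
\end{equation}
Hence, almost surely,
\[
\limsup_{N\to\infty}\ \sup_{0\le u\le D}|R_N(u)-R(u)|\le\max_{1\le j\le m}\{R(u_j)-R(u_{j-1})\}.
\]
The right side tends to $0$ as $m\to\infty$, by uniform continuity. \qed

\bigskip
This completes the proof of the two theorems of Kwon and Zhao. What follows is not needed for them.

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:unif} under (\ref{eq:tail}) alone.}
If $B(0)<\infty$, then $A(0)\le B(0)+A(1)<\infty$, so (\ref{eq:KZ}) holds. Suppose that $B(0)=\infty$, so that $B(u)\to\infty$ as $u\downarrow0$. In the preceding proof, only the continuity of $R$ and the convergence of $R_N$ at $u=0$ need a new argument.

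By (\ref{eq:mono}), $R(u)\le v+A(v)/B(u)$ for $0<u<v$. Letting $u\downarrow0$ and then $v\downarrow0$ shows that $R(u)\to0$. With $R(0)=0$, the function $R$ is therefore continuous and nondecreasing on $[0,D]$. Moreover, $0\le R_N(0)\le R_N(D/m)\to R(D/m)$ almost surely for every $m$, so $R_N(0)\to0=R(0)$ almost surely. The argument from (\ref{eq:sandwich}) on now applies unchanged. \qed

\bigskip
\noindent\textbf{Remark 1.}
Identity (\ref{eq:mom}) holds in $(0,\infty]$ for every prior. If (\ref{eq:tail}) fails, its left side is infinite for $j=1$, because $t-u\ge t/2$ when $t\ge2u$. Then $E(\sigma^4\mid u)=\infty$ for every $u>0$, and every estimate has infinite posterior expected loss.

\medskip
\noindent\textbf{Remark 2.}
The auxiliary Theorem 3.1 of \cite{KZ} states that, under (\ref{eq:KZ}), $A_N\to A$ and $B_N\to B$ uniformly on the half-line, almost surely. We did not use it, but it follows in the same way. On $[0,D]$, apply the argument of (\ref{eq:sandwich}) to the nondecreasing functions $-A_N$ and $-A$. For $u>D$, we have $|A_N(u)-A(u)|\le\max\{A_N(D),A(D)\}$. This bound tends almost surely to $A(D)$, which tends to $0$ as $D\to\infty$ through the integers. The case of $B$ is identical.

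\end{document}
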